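\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\ES}{\mathcal{S}}
\newcommand{\EH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}

\title{Hypodifferentials and optimal rate exponents of deterministic convex minimization over bounded convex sets in a Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}

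\begin{document}

\maketitle

\begin{abstract}
Let $Q$ be any bounded closed convex subset of a Hilbert space. We study the smallest worst-case error that a deterministic method can achieve on $Q$ with $N$ oracle calls for three classes of convex functions: Lipschitz functions, functions with Lipschitz gradient, and functions given by a consistent hypodifferential that is a Lipschitzian approximation. We prove that, for every $a > 0$ and up to logarithmic factors, the first error is $\mathcal{O}(N^{-a})$ if and only if the second is $\mathcal{O}(N^{-2a-1})$, and if and only if the third is $\mathcal{O}(N^{-2a-1})$. We characterize the attainable exponents $a$ by the sequential fat-shattering dimension of $Q$ and, for $a > 1$, by the volumes of the orthogonal projections of $Q$. For $1/2 < a < 1$, an example shows that neither these volumes nor the ordinary fat-shattering dimension determine the rate. Only oracle calls are counted.
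\end{abstract}

\section{Introduction}

A hypodifferential, introduced by Demyanov (see \cite{DR}), approximates a nonsmooth function by the maximum of a family of affine functions. Dolgopolik \cite{Dolgopolik} developed the theory of hypodifferentials of convex functions. He showed that a consistent hypodifferential that is a Lipschitzian approximation can take the place of a Lipschitz gradient in Nesterov's accelerated method \cite{Nesterov}. This gives the rate $N^{-2}$ on any closed convex subset $Q$ of a Hilbert space, whereas subgradient methods have the rate $N^{-1/2}$.

Both rates are optimal when $Q$ is an infinite dimensional ball \cite{NY, Nesterov}, but they depend on $Q$ only through its size. Whether the shape of $Q$ can be exploited was asked by Guzm\'an \cite{Guzman} for $\ell_p$-balls, and was answered only recently. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM} bounded the nonsmooth error from above, for general sets and norms, by means of the \emph{sequential} fat-shattering dimension. The known general lower bound \cite{SS} involves the \emph{ordinary} fat-shattering dimension. The two bounds match for $\ell_p$-balls and in several other examples, with rates up to $N^{-1}$. Smooth problems on $\ell_p$-balls were treated in \cite{MBGM, LGD}.

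This leaves three questions for a general feasible set. Which property of the set determines the optimal rates? Does a faster nonsmooth rate always come with a faster accelerated rate? Are hypodifferentials always as effective as gradients? We answer them for power rates and deterministic methods in a Hilbert space. Let $\EL_N(Q)$, $\ES_N(Q)$ and $\EH_N(Q)$ be the minimax errors after $N$ calls for Lipschitz, smooth and hypodifferentiable convex functions (see Section~\ref{sect:Prelim}). Theorem~\ref{thm:Main} states that, for every bounded closed convex $Q$ and every $a > 0$,
\[
  \EL_N(Q) = \widetilde{\mathcal{O}}(N^{-a}) \iff \ES_N(Q) = \widetilde{\mathcal{O}}(N^{-2a-1})
  \iff \EH_N(Q) = \widetilde{\mathcal{O}}(N^{-2a-1}),
\]
where the tilde hides powers of $\ln N$. These conditions hold exactly when the sequential fat-shattering dimension of $Q$ at scale $\beta$ is $\mathcal{O}(\beta^{-1/a})$, up to powers of $\ln(1/\beta)$. For $a > 1$ they are also equivalent to a bound on the volumes of the projections of $Q$. The constants do not depend on the dimension.

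Thus the pair of exponents $(1/2, 2)$ is one case of the general law $(a, 2a + 1)$. For instance, on the set of bounded monotone functions in $L_2$ the optimal exponents are $3/2$ and $4$. We also construct a set on which deterministic methods need polynomially more calls than the ordinary fat-shattering dimension predicts. For such methods this gives a negative answer to the question of Sridharan \cite[Section~10.1.2, Q3]{Sridharan}, as it is stated in \cite{BGMM}.

The proofs use several ideas of other authors. Theorem~\ref{thm:Acceleration} is related to accelerated level methods \cite{Lan}. Theorem~\ref{thm:Converse} turns the local smoothing of Guzm\'an and Nemirovski \cite{GN} into a reduction between methods. Proposition~\ref{prp:Slow} is a version of the upper bound of \cite{BGMM}, and Lemma~\ref{lem:Volume} is a version of the covering bound of \cite{RST}. The main new steps are a lower bound in terms of the sequential dimension, a matching upper bound for rates faster than $N^{-1}$, and the acceleration of an arbitrary cutting strategy by means of hypodifferentials.

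Section~\ref{sect:Prelim} contains the definitions and the standard facts that we use. The two reductions in Section~\ref{sect:Reductions} hold in every Banach space. The main theorem and the examples are in Section~\ref{sect:Hilbert}.

\section{Preliminaries}
\label{sect:Prelim}

Let $X$ be a real Banach space and $Q \subset X$ be a bounded closed convex set with $D = \diam Q > 0$. For a continuous convex function $f \colon X \to \mathbb{R}$ put $f_* = \inf_Q f$. A hypodifferential $\underline{d} f(y)$ is a weak${}^*$ compact subset of $\mathbb{R} \times X^*$. It defines the convex model
\[
  m_y(x) = f(y) + \max_{(b, v) \in \underline{d} f(y)} \big( b + \langle v, x - y \rangle \big).
\]
In the terminology of \cite{Dolgopolik}, the map $\underline{d} f$ is \emph{consistent} and is a \emph{Lipschitzian approximation} with constant $1$ if and only if
\begin{equation} \label{eq:Model}
  m_y(x) \le f(x) \le m_y(x) + \tfrac{1}{2} \| x - y \|^2 \quad \forall x, y \in X.
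\end{equation}

A \emph{method} knows $Q$ and $N$. It calls an oracle at $N$ points of $X$, chosen deterministically from the previous answers, and then outputs a point $x \in Q$. Its error is $f(x) - f_*$. Computations between the calls are unrestricted.

\begin{definition}
The numbers $\EL_N(Q)$, $\ES_N(Q)$ and $\EH_N(Q)$ are the infima, over all methods, of the worst-case error on the following classes of convex functions.
\begin{enumerate}
\item For $\EL_N$, the function $f$ is $1$-Lipschitz. The oracle returns $f(x)$ and the value at $x$ of an arbitrary selection of $\partial f$.
\item For $\ES_N$, the derivative $f'$ is $1$-Lipschitz. The oracle returns $f(x)$ and $f'(x)$.
\item For $\EH_N$, the oracle returns $f(x)$ and $\underline{d} f(x)$, where $\underline{d} f$ is an arbitrary hypodifferential map satisfying \eqref{eq:Model}.
\end{enumerate}
\end{definition}

Other Lipschitz constants only multiply the errors. Taking $\underline{d} f(x) = \{ (0, f'(x)) \}$ shows that
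\begin{equation} \label{eq:SH}
  \ES_N(Q) \le \EH_N(Q).
\end{equation}

We attach three geometric sequences to $Q$. The first comes from the usual cutting plane game.

\begin{definition}
In round $t = 1, \ldots, N$ a player chooses $z_t \in Q$ and receives an arbitrary $g_t \in X^*$ with $\| g_t \| \le 1$. An \emph{$\varepsilon$-strategy} guarantees that no $x \in Q$ satisfies $\langle g_t, z_t - x \rangle \ge \varepsilon$ for all $t$. The \emph{cutting number} $c_N(Q)$ is the infimum of all $\varepsilon > 0$ for which an $\varepsilon$-strategy exists.
\end{definition}

A \emph{cut} is an affine function $h(x) = \langle g, x \rangle - b$ with $\| g \| \le 1$.

\begin{definition}
Let $\beta > 0$. A \emph{$\beta$-tree of depth $d$} in a set $W \subseteq Q$ consists of cuts $h_u$, indexed by the words $u$ of length less than $d$ in the alphabet $\{ -1, 1 \}$, and points $x_\sigma \in W$, $\sigma \in \{ -1, 1 \}^d$, such that
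\[
  h_{\sigma_1 \ldots \sigma_{t-1}}(x_\sigma) \le 0 \ \text{ if } \sigma_t = -1, \qquad
  h_{\sigma_1 \ldots \sigma_{t-1}}(x_\sigma) \ge \beta \ \text{ if } \sigma_t = 1.
\]
Let $d_\beta(W)$ be the supremum of the depths of such trees, with $d_\beta(\emptyset) = -1$. Put $s_n(Q) = \sup\{ \beta \mid d_\beta(Q) \ge n \}$.
\end{definition}

The number $d_\beta$ is the sequential fat-shattering dimension \cite{RST}. Joining two trees at a common root gives, for every cut $h$ and nonempty $W$,
\begin{equation} \label{eq:Join}
  d_\beta(W) \ge 1 + \min\big\{ d_\beta(W \cap \{ h \le 0 \}), \ d_\beta(W \cap \{ h \ge \beta \}) \big\}.
\end{equation}

\begin{definition}
If $X$ is a Hilbert space, put $V_n(Q) = \sup_P \vol_n(PQ)^{1/n}$, where $P$ ranges over the orthogonal projections of rank $n$. If $\dim X < n$, put $V_n(Q) = 0$.
\end{definition}

Throughout, $\ell_N = \ln(N + 2)$. We write $u_N \precsim v_N$ if there is $K \ge 1$ such that $u_N \le K \ell_N^K v_N$ for all $N \ge 1$.

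\begin{remark} \label{rmk:Reindex}
Let $u_N \le 1$ be non-increasing and $b > 0$. If $u_{T(n)} \precsim n^{-b}$ for some positive integers $T(n) \precsim n$, then $u_N \precsim N^{-b}$. Indeed, suppose that $T(n) \le K \ell_n^K n$ and take $n = \lfloor N / (K \ell_N^K) \rfloor$. Either $n \ge 1$ and $T(n) \le N$, or $N$ is bounded in terms of $K$.
\end{remark}

Finally, we list some known facts. Let $\xi$ be a standard Gaussian vector in $\mathbb{R}^d$ and $B$ be the Euclidean unit ball, so that $\vol(B)^{1/d} \le 5 / \sqrt{d}$. For a compact convex set $A \subset \mathbb{R}^d$ put $w(A) = \E \max_{x \in A} \langle \xi, x \rangle$. In this list $C$ is an absolute constant.
\begin{enumerate}
\item[(F1)] If $A$ is an origin-symmetric convex body, then $w(A) \le C \ln(d + 1) \sum_{k = 1}^d V_k(A)$. This is the Milman--Pisier inequality \cite{MP} combined with Pisier's estimate of the $K$-convexity constant; see \cite[Chapter~9]{Pisier} and \cite[Section~2]{EMilman}.
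\item[(F2)] The set $A$ can be covered by at most $\exp(C w(A)^2 / r^2)$ balls of radius $r$ (Sudakov), and $\vol(A)^{1/d} \le C w(A) / d$ (Urysohn); see \cite{Pisier}.
\item[(F3)] If $A \subseteq r B$ and $\lambda > 0$, then $\E \exp(\lambda \max_{x \in A} \langle \xi, x \rangle) \le \exp(\lambda w(A) + \lambda^2 r^2 / 2)$ \cite[Theorem~5.5]{BLM}.
\item[(F4)] One has $\vol(A - A) \le 4^d \vol(A)$ \cite{RS}.
\item[(F5)] For an integrable log-concave density, each half-space whose boundary contains the centroid carries at least a fraction $1/e$ of the mass (Gr\"unbaum's inequality; see \cite[Lemma~5.12]{LV}).
\end{enumerate}

\section{Nonsmooth and accelerated rates in Banach spaces}
\label{sect:Reductions}

\subsection{Acceleration of a cutting strategy}

Hypodifferentials turn any cutting strategy into an accelerated method. No regularity of the norm or of the set is needed.

\begin{theorem} \label{thm:Acceleration}
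For all integers $N \ge 1$ and $k \ge 0$ one has
\[
  \EH_{3Nk + 1}(Q) \le \max\Big\{ 2^{-k} D^2, \ \frac{2 c_N(Q)^2}{N} \Big\}.
\]
\end{theorem}

Fix $\varepsilon > c_N(Q)$ and an $\varepsilon$-strategy with $N$ rounds. The method consists of stages, each of which halves a known bound $\Delta$ on the error. A stage is described in Algorithm~\ref{alg:Stage}.

\begin{algorithm}[ht]
\caption{One stage of the accelerated hypodifferential cutting method.}
\label{alg:Stage}

\textbf{Initialisation.} Take $x \in Q$ and numbers $\varphi$, $\Delta$ with $f(x) \le \varphi \le f_* + \Delta$. Put $\alpha = 1/N$ and let $z$ be the first point of the strategy.

\textbf{Step 1.} Call the oracle at $y = (1 - \alpha) x + \alpha z$ and put
\[
  W = \big\{ u \in Q \bigm| m_y((1 - \alpha) x + \alpha u) \le \varphi - \alpha \Delta / 2 \big\}.
\]
If $W = \emptyset$, \textbf{Stop}.

\textbf{Step 2.} If some $u \in W$ satisfies $\| u - z \| < \varepsilon$, make a \emph{serious step}: put $x \leftarrow (1 - \alpha) x + \alpha u$ and $\varphi \leftarrow \varphi - \alpha \Delta / 4$. Otherwise make a \emph{null step}: find $g$ with $\| g \| = 1$ and $\langle g, z - u \rangle \ge \varepsilon$ for all $u \in W$, pass $g$ to the strategy, and let $z$ be its next point, if there is one.

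\textbf{Step 3.} If $2N$ serious steps or $N$ null steps have been made, \textbf{Stop}. Otherwise go to \textbf{Step 1}.
\end{algorithm}

\begin{proof}
\textbf{Part 1.} Consider a stage with $\Delta \ge 2 \varepsilon^2 / N$. It makes at most $3N$ calls. The functional $g$ in a null step is obtained by separating the convex set $W$ from the open ball with centre $z$ and radius $\varepsilon$. In a serious step, \eqref{eq:Model} gives
\[
  f((1 - \alpha) x + \alpha u) \le \varphi - \frac{\alpha \Delta}{2} + \frac{\alpha^2 \varepsilon^2}{2}
  \le \varphi - \frac{\alpha \Delta}{4}.
\]
Hence the inequality $f(x) \le \varphi$ is preserved.

We claim that $\varphi \le f_* + \Delta / 2$ at the end of the stage. Suppose not. Since $\varphi$ never increases, there is $u \in Q$ such that $f(u) \le \varphi - \Delta / 2$ throughout the stage. By consistency and convexity,
\[
  m_y((1 - \alpha) x + \alpha u) \le (1 - \alpha) f(x) + \alpha f(u) \le \varphi - \alpha \Delta / 2
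\]
at every iteration. Thus $u$ belongs to all the sets $W$. None of them is empty, and $N$ null steps would contradict the definition of an $\varepsilon$-strategy. So $2N$ serious steps were made. They decrease $\varphi$ by $\Delta / 2$, which is a contradiction.

\textbf{Part 2.} To start the method, call the oracle at any $y \in Q$. Choose $x \in Q$ with $m_y(x) \le \inf_Q m_y + D^2 / 2$ and put $\varphi = m_y(x) + D^2 / 2$. By \eqref{eq:Model}, $f(x) \le \varphi \le f_* + D^2$. Run stages with $\Delta = D^2, D^2 / 2, \ldots$ until $k$ stages are completed or $\Delta < 2 \varepsilon^2 / N$. Letting $\varepsilon$ decrease to $c_N(Q)$ gives the result.
\end{proof}

\subsection{The converse reduction}

Every method for smooth functions yields a method for nonsmooth ones.

\begin{theorem} \label{thm:Converse}
For every $N \ge 1$ one has
\[
  \ES_N(Q) \ge \frac{\EL_N(Q)^2}{30 (N + 1) \ln(N + 3)}.
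\]
\end{theorem}

\begin{proof}
\textbf{Part 1.} Put $n = N + 1$ and $q = 1 + 1 / \ell_n$, and fix $\delta > 0$. For $u \in \mathbb{R}^n$ define
\[
  S(u) = \max\Big\{ \langle p, u \rangle - \frac{\delta}{2} \| p \|_q^2 \Bigm| p \ge 0, \ \| p \|_1 = 1 \Big\}.
\]
Then $\max_t u_t - \delta / 2 \le S(u) \le \max_t u_t$. The function $\frac12 \| \cdot \|_q^2$ is $(q - 1)$-strongly convex with respect to $\| \cdot \|_q$, and $\| \cdot \|_1 \le e \| \cdot \|_q$. Therefore the maximizer $p(u) = \nabla S(u)$ is unique and
\[
  \| p(u) - p(u') \|_1 \le \Lambda \| u - u' \|_\infty, \qquad \Lambda = e^2 \ell_n / \delta.
\]
Moreover,
\begin{equation} \label{eq:Local}
  u_s \le u_t - \delta \quad \Longrightarrow \quad p_s(u) = 0.
\end{equation}
Indeed, on the simplex the partial derivative $\| p \|_q^{2 - q} p_i^{q - 1}$ of $\frac12 \| p \|_q^2$ lies in $[0, 1]$, and it is positive when $p_i > 0$. If $p_s(u)$ were positive, moving a little mass from $s$ to $t$ would increase the objective.

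\textbf{Part 2.} Take a method for smooth functions with worst-case error at most $\eta$, and let $f$ be convex and $1$-Lipschitz. We simulate the method as follows. When it asks about $x_t$, we obtain $g_t \in \partial f(x_t)$ and put
\[
  u_t(x) = f(x_t) + \langle g_t, x - x_t \rangle - t \delta.
\]
We answer with the value and derivative at $x_t$ of $\Lambda^{-1} S_t(u_1(\cdot), \ldots, u_t(\cdot))$. Here $S_t$ is defined like $S$, with $p$ supported on the first $t$ coordinates. Let $x_n \in Q$ be the output. For the analysis, define $u_n$ by the same formula.

The function $F = \Lambda^{-1} S(u_1(\cdot), \ldots, u_n(\cdot))$ is convex and has a $1$-Lipschitz derivative. For $s > t$ one has $u_s(x_t) \le f(x_t) - s \delta \le u_t(x_t) - \delta$. By \eqref{eq:Local}, all our answers are the true answers for $F$, so $F(x_n) - F_* \le \eta$. Since $\Lambda F \le f - \delta$ and $\Lambda F(x_n) \ge f(x_n) - n \delta - \delta / 2$, we obtain
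\[
  f(x_n) - f_* \le \frac{e^2 \ell_n \eta}{\delta} + n \delta.
\]
Minimizing over $\delta$ gives $\EL_N(Q)^2 \le 4 e^2 n \ell_n \eta$, and $4 e^2 < 30$.
\end{proof}

\section{Optimal rates in Hilbert spaces}
\label{sect:Hilbert}

From now on $X$ is a Hilbert space. Dilating $Q$ by $\lambda$ multiplies $\ES_N$ and $\EH_N$ by $\lambda^2$, and the other four sequences by $\lambda$. Hence the condition $D \le 1$ below is only a normalization.

\begin{theorem} \label{thm:Main}
Let $Q$ be a closed convex subset of a real Hilbert space with $0 < \diam Q \le 1$, and let $a > 0$. For deterministic methods, the following statements are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $\EL_N(Q) \precsim N^{-a}$;
\item[\textup{(ii)}] $\ES_N(Q) \precsim N^{-2a-1}$;
\item[\textup{(iii)}] $\EH_N(Q) \precsim N^{-2a-1}$;
\item[\textup{(iv)}] $c_N(Q) \precsim N^{-a}$;
\item[\textup{(v)}] $s_N(Q) \precsim N^{-a}$.
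\end{enumerate}
They imply the following statement, and are equivalent to it if $a > 1$:
\begin{enumerate}
\item[\textup{(vi)}] $V_N(Q) \precsim N^{-a}$.
\end{enumerate}
In each implication, the constant $K$ in the conclusion depends only on $a$ and on the constant in the hypothesis.
\end{theorem}

Section~\ref{sect:Reductions} leads from (iv) through (iii) and (ii) to (i). To close the cycle, we show that a fast method excludes deep trees, and that a set without deep trees has a good cutting strategy. The second step needs different arguments for $a \le 1$ and $a > 1$.

\subsection{A lower bound by trees}

The cuts along a branch of a tree need not be usable as oracle answers, because a later cut may exceed the value already reported at an earlier point. We remove this difficulty by making each cut orthogonal to all previous queries. This costs only logarithmically many levels of the tree per query.

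\begin{proposition} \label{prp:Lower}
Let $n = N + 1$ and $r = \lceil 2 \sqrt{n} D / \beta \rceil$. If $d_\beta(Q) \ge d \ge 1$ and $2^d \ge (2 d r)^n$, then $\EL_N(Q) \ge \beta / 4$.
\end{proposition}

\begin{proof}
Fix a $\beta$-tree of depth $d$ with points $x_\sigma$.

\textbf{Part 1.} Let $\Sigma \subseteq \{ -1, 1 \}^d$ contain at least two words. We claim that some node has at least $|\Sigma| / (2d)$ words of $\Sigma$ below each of its two children. Descend from the root, always passing to a child with at least as many words as its sibling. The $d$ abandoned siblings contain $|\Sigma| - 1 \ge |\Sigma| / 2$ words in total. One of them contains at least $|\Sigma| / (2d)$ words, and its parent is the required node.

\textbf{Part 2.} Fix a method. Denote its queries by $y_1, \ldots, y_N$ and its output by $y_n$. Let $P_t$ be the orthogonal projection onto $U_t = \spn\{ y_1, \ldots, y_t \}$. We construct nested sets of words $\Sigma_t$, starting from $\Sigma_0 = \{ -1, 1 \}^d$, and vectors $g_t$ such that
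\begin{equation} \label{eq:Adversary}
  |\Sigma_t| \ge \frac{2^d}{(2 d r)^t}, \quad \| g_t \| \le 1, \quad g_t \perp U_t, \quad
  \langle g_t, x_\sigma \rangle \le - \frac{\beta}{4} \quad \forall \sigma \in \Sigma_t.
\end{equation}
At $y_t$ we report the value $\max_{s \le t} \langle g_s, y_t \rangle$ and the vector $g_s$ with the smallest maximizing index.

Suppose that $y_t$ has been chosen. If $U_t = U_{t-1}$, put $\Sigma = \Sigma_{t-1}$. Otherwise let $e$ be a unit vector in $U_t$ orthogonal to $U_{t-1}$. Divide the range of $\langle e, \cdot \rangle$ on $Q$ into $r$ intervals of length at most $\beta / (2 \sqrt{n})$. Let $\Sigma$ consist of the words $\sigma \in \Sigma_{t-1}$ for which $\langle e, x_\sigma \rangle$ lies in the most populated interval. In both cases $|\Sigma| \ge |\Sigma_{t-1}| / r \ge 2$. The same restriction has been made for every vector of an orthonormal basis of $U_t$, so
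\[
  \| P_t (x_\sigma - x_\tau) \| \le \beta / 2 \quad \forall \sigma, \tau \in \Sigma.
\]

Take the node given by Part~1. Let $g$ be the slope of its cut, and let $\Sigma^+$ and $\Sigma^-$ be the sets of words of $\Sigma$ below its children. The vector $g' = g - P_t g$ satisfies
\[
  \langle g', x_\sigma - x_\tau \rangle \ge \beta - \beta / 2 = \beta / 2
  \quad \forall \sigma \in \Sigma^+, \ \tau \in \Sigma^-.
\]
If $\langle g', x_\tau \rangle \le - \beta / 4$ for all $\tau \in \Sigma^-$, put $g_t = g'$ and $\Sigma_t = \Sigma^-$. Otherwise $\langle g', x_\sigma \rangle \ge \beta / 4$ for all $\sigma \in \Sigma^+$, and we put $g_t = - g'$ and $\Sigma_t = \Sigma^+$. This gives \eqref{eq:Adversary}.

\textbf{Part 3.} The function $f(x) = \max_{t \le n} \langle g_t, x \rangle$ is convex and $1$-Lipschitz. Since $\langle g_s, y_t \rangle = 0$ for all $s \ge t$, our answers are those of the oracle for $f$ that selects the smallest maximizing index. Finally, $f(y_n) \ge 0$, while $f(x_\sigma) \le - \beta / 4$ for every word of the nonempty set $\Sigma_n$.
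\end{proof}

\subsection{Cutting strategies for slow rates}

The next bound follows the minimax approach of \cite{BGMM}. We need it for the cutting game, so we include a proof. Its counting step uses the construction of experts from \cite{BPS}.

\begin{proposition} \label{prp:Slow}
Let $\beta_0 > 0$ and $\beta_j = 2^j \beta_0$. Then
\[
  c_N(Q) \le \beta_0 + \frac{3 \ln(6N + 3)}{N} \sum_{j \ge 0} \beta_j \, d_{\beta_j}(Q).
\]
\end{proposition}

\begin{proof}
We may assume that $d_{\beta_0}(Q)$ is finite.

\textbf{Part 1.} For a nonempty $W \subseteq Q$ and a cut $h$ put $W[h] = W \cap \{ h \le 0 \}$. Define $\Phi_0(W) = 0$ and
\[
  \Phi_k(W) = \inf_{z \in Q} \ \sup_{h \colon W[h] \ne \emptyset} \big( h(z) + \Phi_{k-1}(W[h]) \big).
\]
Then $0 \le \Phi_k(W) \le k D$. Let $N \varepsilon > \Phi_N(Q)$. By nearly attaining these infima, the player can ensure that $\sum_{t=1}^N h_t(z_t) < N \varepsilon$ whenever the inequalities $h_t \le 0$ have a common solution in $Q$. Apply this to the cuts $h_t(x) = \langle g_t, x - z_t \rangle + \varepsilon$. They satisfy $h_t(z_t) = \varepsilon$, so there is no common solution. Hence $c_N(Q) \le \Phi_N(Q) / N$.

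\textbf{Part 2.} The set $Q$ is weakly compact. By the minimax theorem, the infimum defining $\Phi_k$ can be interchanged with a supremum over finitely supported distributions of cuts. Do this recursively. For every $\eta > 0$ we obtain a random sequence of cuts $h_1, \ldots, h_N$, taking finitely many values, such that $Q[h_1] \cdots [h_N] \ne \emptyset$ and
\[
  \Phi_N(Q) \le \eta + \E \sum_{t = 1}^N \min_{z \in Q} \int h(z) \, dp_t(h).
\]
Here $p_t$ is the conditional law of $h_t$ given $h_1, \ldots, h_{t-1}$.

Choose $x \in Q[h_1] \cdots [h_N]$ as a function of the sequence. In each round draw a second, conditionally independent cut $h'_t$ from $p_t$, which has no influence on later rounds. Given $h_1, \ldots, h_N$, it still has the law $p_t$. Therefore $\Phi_N(Q) \le \eta + \E \sum_t h'_t(x)$.

Every real $s$ satisfies $s \le \beta_0 + \sum_{j \colon \beta_j \le s} \beta_j$. Thus
\begin{equation} \label{eq:Layers}
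  \Phi_N(Q) \le \eta + N \beta_0 + \sum_{j \ge 0} \beta_j \, \E I_{\beta_j}, \qquad
  I_\beta = \big| \{ t \mid h'_t(x) \ge \beta \} \big|.
\end{equation}

\textbf{Part 3.} Fix $\beta \ge \beta_0$ and put $d = d_\beta(Q)$. There are at most $(2N + 1)^d$ vectors $\theta \in \{ -1, 0, 1 \}^N$ with at most $d$ nonzero entries. For each of them put $W_1 = Q$ and
\[
  W_{t+1} = \begin{cases}
    W_t \cap \{ h_t \le 0 \}, & \theta_t = -1, \\
    W_t, & \theta_t = 0, \\
    W_t \cap \{ h'_t \ge \beta \}, & \theta_t = 1.
  \end{cases}
\]
Put $\pi_t(h) = 1$ if $d_\beta(W_t \cap \{ h \ge \beta \}) = d_\beta(W_t)$, and $\pi_t(h) = 0$ otherwise. Define
\[
  Z_\theta = \prod_{t = 1}^N (3/2)^{\pi_t(h'_t)} (1/2)^{\pi_t(h_t)}.
\]
The function $\pi_t$ is determined before round $t$. With $q_t = p_t\{ \pi_t = 1 \}$, the conditional expectation of the $t$-th factor is $(1 + q_t / 2)(1 - q_t / 2) \le 1$. Hence $\E Z_\theta \le 1$ for each fixed $\theta$.

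For a given outcome, choose $\theta$ recursively. Put $\theta_t = -1$ if $\pi_t(h_t) = 1$. Put $\theta_t = 1$ if $\pi_t(h_t) = \pi_t(h'_t) = 0$ and $h'_t(x) \ge \beta$. Otherwise put $\theta_t = 0$. Then $x \in W_t$ for all $t$. Each nonzero entry decreases $d_\beta(W_t)$, by \eqref{eq:Join} in the first case and by the definition of $\pi_t$ in the second. So there are at most $d$ nonzero entries. It follows that $\sum_t \pi_t(h_t) \le d$ and $\sum_t \pi_t(h'_t) \ge I_\beta - d$, whence $Z_\theta \ge 3^{-d} (3/2)^{I_\beta}$. By Jensen's inequality,
\[
  (3/2)^{\E I_\beta} \le 3^d \sum_\theta \E Z_\theta \le (6N + 3)^d.
\]
Thus $\E I_\beta \le 3 d \ln(6N + 3)$. Substitute this into \eqref{eq:Layers} and let $\eta \to 0$.
\end{proof}

\subsection{Cutting strategies for fast rates}

The bound of Proposition~\ref{prp:Slow} cannot decay faster than $N^{-1}$. For faster rates we pass from trees to volumes.

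\begin{lemma} \label{lem:Volume}
Let $r = \lfloor D / \beta \rfloor + 1$. Then $V_n(Q) \le 2 \beta (1 + n r)^{d_\beta(Q) / n}$.
\end{lemma}

\begin{proof}
Fix orthonormal vectors $e_1, \ldots, e_n$. We show by induction on $n$ that every $W \subseteq Q$ with $d_\beta(W) \le d$, where $d \ge 0$, splits into at most $(1 + n r)^d$ parts, on each of which every coordinate $\langle e_i, \cdot \rangle$ varies by at most $2 \beta$. This bounds the volume of the projection as required.

The case $n = 0$ is trivial. For $n \ge 1$, divide $W$ into $r$ slabs of width $\beta$ in the direction $e_n$. By \eqref{eq:Join}, two non-adjacent slabs cannot both have $d_\beta = d$. Merge the slabs with $d_\beta = d$ into one slab of width at most $2 \beta$. If $d = 0$, the other slabs are empty and the induction hypothesis gives one part. If $d \ge 1$, it gives at most
\[
  (1 + (n - 1) r)^d + r (1 + (n - 1) r)^{d - 1} \le (1 + n r)^d
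\]
parts.
\end{proof}

The strategy below is the centre of gravity method (see \cite{NY}) for a Gaussian thickening of the set. The mass of this thickening is known as the Wills functional. Its estimation by covering numbers and local Gaussian widths appears in \cite{Mourtada}.

\begin{proposition} \label{prp:Fast}
Let $D \le 1$, $a > 1$ and $V_n(Q) \precsim n^{-a}$. Then $c_N(Q) \precsim N^{-a}$.
\end{proposition}

\begin{proof}
Translate $Q$ so that $0 \in Q$. Fix $n \ge 1$ and put $\sigma = n^{-a}$ and $\rho = \sigma \sqrt{n} \le 1$.

\textbf{1. Reduction to finite dimension.} Choose points of $Q$ successively, each at distance greater than $\sigma$ from the span of the previous ones. The first $k$ points and the origin form a simplex of volume at least $\sigma^k / k!$. Hence $\sigma \le k V_k(Q) \precsim k^{1 - a}$. Since $a > 1$, the process stops after $d$ steps, where $\ln(d + 1) \precsim 1$ as a function of $n$.

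Let $U$ be the span of the chosen points, $P$ the orthogonal projection onto $U$, and $Q' = PQ$. Every point of $Q$ is within $\sigma$ of $U$. If $d = 0$, then $D \le 2 \sigma$ and $c_n(Q) \le 2 \sigma$, which is enough for this $n$. So assume that $d \ge 1$. Then $Q'$ is a convex body in $U$. A strategy for $Q'$ can be played in $Q$ by lifting its points and projecting the vectors $g_t$. Therefore
\begin{equation} \label{eq:Lift}
  c_T(Q) \le c_T(Q') + 2 \sigma \quad \forall T \ge 1.
\end{equation}
The rest of the proof takes place in $U$.

\textbf{2. Local widths and coverings.} Put $A_r = (Q' - Q') \cap r B$. By (F4), $V_k(A_r) \le \min\{ 5 r / \sqrt{k}, \, 4 V_k(Q) \}$. Apply (F1), using the first bound for $k \le n$ and the second for $k > n$. Since $\sum_{k > n} V_k(Q) \precsim n^{1 - a} = \rho \sqrt{n}$, we obtain
\begin{equation} \label{eq:Width}
  w(A_r) \le \Lambda r \sqrt{n} \quad \forall r \ge \rho
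\end{equation}
for some $\Lambda = \Lambda(n) \precsim 1$.

A subset of $Q'$ of diameter at most $r$ lies in a translate of $A_r$. If $r \ge \rho$, then by (F2) and \eqref{eq:Width} it splits into at most $\exp(C \Lambda^2 n)$ sets of diameter at most $r / 2$. Start from $r = 1$ and repeat this $J = \lceil \log_2(1 / \rho) \rceil$ times. It follows that $Q'$ is covered by at most $\exp(C J \Lambda^2 n)$ translates of $A_\rho$.

\textbf{3. A log-concave measure.} Let $\mu$ be the measure with the log-concave density
\[
  (2 \pi \sigma^2)^{-d/2} \exp\big( - \dist(y, Q')^2 / (2 \sigma^2) \big).
\]
Note that $\dist(y, A_\rho)^2 \ge \| y \|^2 - 2 \max_{x \in A_\rho} \langle y, x \rangle$. The covering, (F3) and \eqref{eq:Width} give
\[
  \mu(U) \le e^{C J \Lambda^2 n} \, \E \exp\Big( \frac{1}{\sigma} \max_{x \in A_\rho} \langle \xi, x \rangle \Big)
  \le e^{\Gamma}, \qquad \Gamma = C J \Lambda^2 n + \Lambda n + \frac{n}{2} \precsim n.
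\]

\textbf{4. The strategy.} Put $T = 3 \lceil \Gamma + 1 \rceil$, $\varepsilon = \sigma \sqrt{2 \ln(2T)}$ and $G_1 = U$. At step $t \le T$, let $y_t$ be the centroid of $\mu$ restricted to $G_t$, and let $z_t$ be the point of $Q'$ nearest to $y_t$.

If $\| y_t - z_t \| > \varepsilon$, put $g_t = (y_t - z_t) / \| y_t - z_t \|$ without using a round of the game. Then $\langle g_t, y_t - x \rangle \ge \varepsilon$ for all $x \in Q'$. Otherwise play $z_t$ and receive $g_t$; if $g_t = 0$, the game is won. In either case put
\[
  G_{t+1} = \{ y \in G_t \mid \langle g_t, y - y_t \rangle \le 0 \}.
\]
By (F5), $\mu(G_{T+1}) \le (1 - 1/e)^T e^{\Gamma} \le 1/e$.

Suppose that some $x \in Q'$ satisfies $\langle g_t, z_t - x \rangle \ge 2 \varepsilon$ in every round played. Then $\langle g_t, y_t - x \rangle \ge \varepsilon$ for all $t \le T$. The density of $\mu$ dominates that of $x + \sigma \xi$, so
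\[
  \mu(G_{T+1}) \ge \mathbb{P}(x + \sigma \xi \in G_{T+1}) \ge 1 - T e^{- \varepsilon^2 / (2 \sigma^2)} = \frac12.
\]
This contradiction shows that $c_T(Q') \le 2 \varepsilon$. By \eqref{eq:Lift}, $c_T(Q) \precsim n^{-a}$ with $T \precsim n$. It remains to apply Remark~\ref{rmk:Reindex}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
In each implication, $K$ denotes the constant in the hypothesis.

(iv)$\Rightarrow$(iii). Apply Theorem~\ref{thm:Acceleration} with $k = \lceil (2a + 1) \log_2 N \rceil$, and then Remark~\ref{rmk:Reindex}. The case $k = 0$ of that theorem shows that $\EH_N \le 1$.

(iii)$\Rightarrow$(ii)$\Rightarrow$(i). Use \eqref{eq:SH} and Theorem~\ref{thm:Converse}.

(i)$\Rightarrow$(v). Put $\beta = 5 K \ell_N^K N^{-a} \ge N^{-a}$ and $d = \lceil C N \ell_N \rceil$. If $C$ is large enough in terms of $a$, then the inequality $2^d \ge (2 d r)^{N+1}$ of Proposition~\ref{prp:Lower} holds for all $N$. Since $\EL_N(Q) < \beta / 4$, we get $d_\beta(Q) < d$, so $s_d(Q) \le \beta$. Apply Remark~\ref{rmk:Reindex}.

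(v)$\Rightarrow$(vi). Put $k = \lceil n / \ell_n \rceil$ and $\beta = 2 K \ell_k^K k^{-a}$. Then $\beta > s_k(Q)$, so $d_\beta(Q) \le k - 1 \le n / \ell_n$. Also $\beta \ge n^{-a}$. Lemma~\ref{lem:Volume} gives
\[
  V_n(Q) \le 2 \beta (1 + n + n^{a + 1})^{1 / \ell_n} \precsim n^{-a}.
\]

(vi)$\Rightarrow$(iv) for $a > 1$. This is Proposition~\ref{prp:Fast}.

(v)$\Rightarrow$(iv) for $a \le 1$. Let $\beta \ge N^{-a}$. The number $d = d_\beta(Q)$ is finite because $s_n(Q) \to 0$. If $d \ge 1$, then $\beta \le K \ell_d^K d^{-a}$. This bounds $\ell_d$ by a constant multiple of $\ell_N$, and hence $d \precsim \beta^{-1/a}$, uniformly in $\beta$. Since $a \le 1$,
\[
  \beta \, d_\beta(Q) \precsim \beta^{1 - 1/a} \le N^{1 - a}.
\]
Apply Proposition~\ref{prp:Slow} with $\beta_0 = N^{-a}$. The sum has at most $1 + a \log_2 N$ nonzero terms, because $d_\beta(Q) = 0$ for $\beta > 1$. Thus $c_N(Q) \precsim N^{-a}$.

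All constants above, including those in Proposition~\ref{prp:Fast}, depend only on $a$ and $K$.
\end{proof}

The lower bounds hold for every $N$, which gives two-sided estimates in examples.

\begin{corollary} \label{crl:Lower}
Let $D \le 1$, $a > 0$, $\gamma > 0$ and $s_n(Q) \ge \gamma n^{-a}$ for all $n$. Then there is $\gamma' > 0$, depending only on $a$ and $\gamma$, such that for all $N$
\[
  \EL_N(Q) \ge \gamma' (N \ell_N)^{-a}, \qquad \EH_N(Q) \ge \ES_N(Q) \ge \gamma' (N \ell_N)^{-2a-1}.
\]
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prp:Lower} with $d = \lceil C N \ell_N \rceil$ and $\beta = \gamma d^{-a} / 2$, where $C$ is large in terms of $a$ and $\gamma$. Then apply Theorem~\ref{thm:Converse}.
\end{proof}

\subsection{Examples}

If $Q$ contains an $n$-dimensional cube with side $\beta$, then $s_n(Q) \ge \beta$. In the first two examples, rates are stated up to logarithmic factors.

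\begin{example}[Monotone functions]
Let $Q \subset L_2[0, 1]$ consist of the non-decreasing functions with values in $[0, 1]$. It can be covered by $e^{Cn}$ balls of radius $1/n$ \cite[Theorem~2.7.5]{VW}. Hence $V_n(Q) = \mathcal{O}(n^{-3/2})$. Now divide $[0, 1]$ into $n$ equal intervals. The step functions whose value on the $k$-th interval lies in $[(k - 1)/n, k/n]$ form a cube in $Q$ with side $n^{-3/2}$. By Theorem~\ref{thm:Main} and Corollary~\ref{crl:Lower}, the optimal rate is $N^{-3/2}$ for Lipschitz functions, and $N^{-4}$ for smooth and for hypodifferentiable functions.
\end{example}

\begin{example}[Sobolev ellipsoids]
Let $Q = \{ x \in \ell_2 \mid \sum_k k^{2s} x_k^2 \le 1/4 \}$ with $s > 1/2$. The semi-axes of an $n$-dimensional projection of $Q$ do not exceed the $n$ largest semi-axes of $Q$. Hence $V_n(Q) = \mathcal{O}(n^{-s-1/2})$. The set also contains an $n$-dimensional cube with side $n^{-s-1/2}$. The optimal rates are therefore $N^{-s-1/2}$ and $N^{-2s-2}$. The nonsmooth rate for Sobolev balls in the complementary range $s \le 1/2$ was found in \cite{BGMM}.
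\end{example}

\begin{example}[Volumes do not determine slow rates]
Fix $a \in (1/2, 1)$. Let $e_u$ be orthonormal vectors indexed by all finite words, and put
\[
  x_\sigma = \gamma \sum_{t \ge 1} t^{-a} \sigma_t \, e_{\sigma_1 \ldots \sigma_{t-1}},
  \qquad \sigma \in \{ -1, 1 \}^{\mathbb{N}},
\]
where $\gamma > 0$ is chosen so that $\| x_\sigma \| = 1/2$. Let $Q$ be the closed convex hull of the points $\pm x_\sigma$. The coordinate functionals show that $s_n(Q) \ge 2 \gamma n^{-a}$. Hence $\EL_N(Q) \ge \gamma' (N \ell_N)^{-a}$. We claim that nevertheless $V_n(Q) = \mathcal{O}(\sqrt{\ell_n} / n)$.

Let $P$ be an orthogonal projection of rank $n$. Choose $M$, polynomial in $n$, such that the terms of $x_\sigma$ with $t > M$ have a sum of norm at most $1/n$. Call a word $u$ of length less than $M$ \emph{marked} if $\| P e_u \| \ge 1 / (nM)$. Since $\sum_u \| P e_u \|^2 \le n$, at most $n^3 M^2$ words are marked.

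Let $y_\sigma$ be the part of $x_\sigma$ supported on marked words. Then $\| P x_\sigma - P y_\sigma \| \le 2 / n$. A nonzero $y_\sigma$ is determined by the longest marked prefix of $\sigma$ and the next sign. So there are only polynomially many vectors $y_\sigma$, each of norm at most $1/2$. It follows that $w(PQ) = \mathcal{O}(\sqrt{\ell_n})$, and (F2) proves the claim.

Finally, the ordinary fat-shattering dimension corresponds to trees whose cuts depend only on the level. Suppose that $Q$ has such a $\beta$-tree of depth $n$, with slopes $g_1, \ldots, g_n$. By convexity, the image of $Q$ under $x \mapsto (\langle g_t, x \rangle)_{t \le n}$ contains a cube with side $\beta$. Hadamard's inequality gives $V_n(Q) \ge \beta$. Thus the ordinary dimension at a small scale $\beta$ is $\mathcal{O}(\beta^{-1} \sqrt{\ln(1/\beta)})$. In contrast, deterministic methods need $\Omega(\beta^{-1/a} / \ln(1/\beta))$ subgradient calls to reach the error $\beta$.
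\end{example}

\section{Conclusions}

On every bounded closed convex set in a Hilbert space, consistent hypodifferentials that are Lipschitzian approximations give deterministic methods the same optimal rate exponent as Lipschitz gradients. This exponent is $2a + 1$, where $a$ is the optimal nonsmooth exponent, and $a$ is determined by the trees contained in the set.

The theorem compares power rates. We proved the inequality $\EH_N \ge \EL_N^2 / N$, up to a logarithmic factor, for each $N$ and in every Banach space. We have not proved the reverse comparison at an individual $N$ for sets whose rates vary irregularly. We have not proved the equivalence in other Banach spaces or for randomized methods either. Finally, the strategies are not claimed to be computationally efficient, and the one in Proposition~\ref{prp:Slow} comes from a minimax argument. Theorem~\ref{thm:Acceleration} applies to any cutting strategy, so it can also be used with explicit strategies for particular sets.

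\end{document}
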